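# Tracking Accuracy versus Current-Estimation Accuracy for AUVs with Uncertain Fading-Memory Hydrodynamics: An Exact Excitation Condition and a Minimax Trade-off Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well an AUV without a flow sensor can estimate the ocean current when its hydrodynamics are known only up to a nonparametric error whose memory fades at rate $\lambda$. For constant currents and exact measurements, the minimax error in the horizontal current is computed for every manoeuvre. It vanishes exactly when the heading is not a Lipschitz function of the history of the body-frame signals.

Tight tracking is then shown to prevent accurate estimation. Let the reference have constant or periodic velocity and nonzero mean horizontal velocity through the water. Let the vehicle start on it and stay within $\varepsilon$ of it, let the current drift at rate at most $a$, and let measurement errors be at most $\sigma$. For fixed $\varepsilon$ and $a+\sigma\to0$, the minimax relative estimation error $\mathcal E$ satisfies
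$$(1-o(1))(\sigma+A)\le\varepsilon\,\mathcal E\le(1+o(1))\bigl(\sigma^{1/3}+A^{1/3}\bigr)^3,\qquad A=\frac{a\ln^2(a+\sigma)}{16\lambda^2}.$$
The lower bound holds for every deterministic controller and observer, however small the fixed model uncertainty. The upper bound comes from an explicit design that requires a commanded turn rate and a roughly calibrated feedforward. The bounds agree when either drift or noise dominates, and differ asymptotically by a factor of at most four otherwise.

## 1. Introduction

### 1.1 Motivation

The hydrodynamic forces on an autonomous underwater vehicle (AUV) depend on its velocity relative to the water [1]. Sabouri [2] exploits this in the 3D tracking scheme of Li [3]: an observer estimates the current, and the feedforward is evaluated at the estimated relative velocity. A break-even law shows that this pays off when the relative estimation error is small, and a Gramian of the angular rates is proposed as the excitation condition.

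That observer uses the true hydrodynamic coefficients. In practice, a vehicle that is slower than predicted may face a head current or may have more drag than its model. Whether the two can be told apart decides whether the current can be treated as more than a lumped disturbance. The question is most pressing in closed loop, where the controller removes the drift that would reveal the current.

### 1.2 Present study

Model-based current observers [2,4,5] start from a hydrodynamic model. Results that allow calibration errors typically treat finitely many unknown constants. They include wind estimation with an unknown Pitot scale factor [6], observability of wind from uncalibrated angular sensors [7], and speed-log calibration [8]. All require some manoeuvring. In ship trials, the current is obtained without a model from the drift of a steady turning circle [9], but the ship then follows no prescribed track.

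The conflict between regulating and learning goes back to dual control [10]. Recent vehicle studies bound the tracking error in terms of the estimation error [11], or treat dual control in an uncertain flow with known vehicle kinematics [12].

These works leave two questions open. *First*, which manoeuvres determine the current when the model error has no parametric form? *Second*, what is the best estimation accuracy compatible with a given tracking accuracy? We know of no earlier answer to either.

### 1.3 Objectives and contributions

The hydrodynamics are treated as an unknown operator with exponentially fading memory [13]. There are three contributions.

First, for constant currents and exact data, the minimax estimation error is found for every manoeuvre (Theorem 1). This gives a necessary and sufficient excitation condition. With an uncertain model, the Gramian condition of [2] is neither necessary nor sufficient.

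Second, consider any motion in a constant current that stays near a reference of periodic velocity. Two vehicles are constructed that both explain the measurements, with currents that differ in proportion to the mean velocity through the water (Theorem 2). The result is non-asymptotic and does not depend on the controller.

Third, under a steering assumption, a controller and observer are constructed that meet this bound asymptotically. The constant is exact when drift or noise dominates, and within a factor of four otherwise (Theorem 3).

**Table 1.** Adapted tools and new results.

| Adapted (cited) | New in this paper |
|---|---|
| Two-point bounds [14], Lipschitz extension [15], differencing [16] | Exact excitation index and minimax error |
| Fading-memory operators [13] | Indistinguishable vehicles for every motion in a tracking tube |
| Turning-circle correction [9], iterative learning [17] | Probing inside the tube that matches the lower bound |

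### 1.4 Paper organisation

Section 2 formulates the problem, Section 3 states the results, and Section 4 gives the algorithm. Sections 5 and 6 discuss the results and conclude. The longer proofs are in Appendix A, and Appendix B treats finite-dimensional models.

## 2. System Description and Problem Formulation

### 2.1 Vehicle description

Units are fixed throughout. Write $x=(x^H,x^z)\in\mathbb C\times\mathbb R=\mathbb R^3$ for the horizontal and vertical parts of a vector, and put $R_\psi x=(e^{i\psi}x^H,x^z)$. Complex numbers are regarded as horizontal vectors.

Let $p$ be the position, $\psi$ the heading and $c$ the current. The *body signal* is $b=(r,u)$. Here $r=\dot\psi$, and $u$ collects the other known signals that are unchanged by rotation about the vertical, such as pitch and actuator commands. All signals are Borel, and $b$ takes values in a compact set $\mathcal B$.

The *history* at time $t$ is $b_t(s)=b(t-s)$, $s\ge0$. Histories are compared in the Hilbert norm
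$$\|h\|^2=|h(0)|^2+2\lambda\int_0^\infty e^{-2\lambda s}|h(s)|^2\,ds .\tag{1}$$
A *response* is a bounded Lipschitz map $F$ from $\mathcal B$-valued histories to $\mathbb R^3$, with norm $\|F\|_*=\sup|F|+\operatorname{Lip}F$. It gives the velocity through the water in the heading frame:
$$\dot p(t)=R_{\psi(t)}F(b_t)+c(t),\qquad \dot\psi=r.\tag{2}$$
The symbol $\dot p(t)$ always denotes this right-hand side. No model of the rotational dynamics is assumed known.

If $|b-b'|\le\delta_0$ on $[t-s,t]$ and $|b-b'|\le\delta_1$ on $[t-s',t]$, then (1) gives
$$\|b_t-b'_t\|\le\sqrt2\,\delta_0+\delta_1e^{-\lambda s}+\operatorname{diam}(\mathcal B)\,e^{-\lambda s'}.\tag{3}$$

The usual translational model, with any actuator coupling, has the form (2).

**Lemma 1 (Rigid-body models).** *Let the body-frame relative velocity of a roll-stabilised vehicle obey*
$$M\dot\nu+\omega\times M\nu+D(\nu)=B\tau+g(\theta),$$
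*where $u$ includes the pitch $\theta$, angular velocity $\omega$ and input $\tau$. Suppose $M$ is positive diagonal and $g$ is Lipschitz. Suppose each $D_j$ is a $C^1$ function of $\nu_j$ alone, with $D_j'\ge\mu M_{jj}$ for some $\mu>\lambda$. Then there is a unique bounded solution, and its expression in the heading frame is a response.*

*Proof.* Since $M\nu\perp\omega\times M\nu$, we have $\frac{d}{dt}|M\nu|\le-\mu|M\nu|+C$. This gives a bounded solution on $\mathbb R$. For bounded solutions driven by $b$ and $b'$, the same calculation gives
$$\tfrac d{dt}|M(\nu-\nu')|\le-\mu|M(\nu-\nu')|+C|b-b'|.$$
Hence $|M(\nu-\nu')(t)|\le C\int_0^\infty e^{-\mu s}|b_t(s)-b'_t(s)|\,ds\le C'\|b_t-b_t'\|$ by Cauchy–Schwarz. Rotation through $\theta(t)$ preserves boundedness and the Lipschitz property. ∎

**Assumption 1 (Reference).** The reference $p_d$ is $C^1$, and $\dot p_d$ is $P$-periodic with mean $V$.

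This covers station keeping, straight lines, helices and figure-eights. The tracking error and the *headway* are
$$\tilde p=p-p_d,\qquad W(t)=|V^H-c^H(t)|.$$

**Assumption 2 (Current and measurement).** The current is $a$-Lipschitz in time. The signals $\psi$ and $b$ are known exactly. Position and ground velocity are each measured with error at most $\sigma$. There is no flow sensor.

### 2.2 Steering assumption

Theorems 1 and 2 concern a recorded motion, whatever produced it. To construct a controller, the vehicle must also be steerable.

Let $X$ be the space of bounded Borel $P$-periodic functions $\mathbb R\to\mathbb R^3$, with supremum norm $|\cdot|_\infty$. A *feedforward* assigns to each requested through-water velocity $m$ in a set $\mathcal M\subset X$ a heading $\psi^m$ and a body signal $b^m=(\dot\psi^m,u^m)$. We require that:

- $e^{i\psi^m}$ and $b^m$ are $P$-periodic and are Lipschitz in $m$ for the supremum norm;
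- $b^m$ takes values in a fixed compact subset of the interior of $\mathcal B$.

If $\dot p_d$ is constant, $X$ may instead be the space of constants, with $\psi^m$ and $b^m$ constant. In both cases, the velocity actually delivered is
$$S_F(m)(t)=R_{\psi^m(t)}F(b^m_t),\qquad S_F(m)\in X.$$

**Assumption 3 (Steering).** The signal $b$ is commanded directly, and a feedforward is known. There are $\kappa,W_->0$ such that:

(a) The response lies in a known nonempty set $\mathcal F$ that is bounded and open for $\|\cdot\|_*$. Every $F\in\mathcal F$ satisfies, on $\mathcal M$,
$$|S_F(m)-m|_\infty\le\kappa,\qquad\operatorname{Lip}(S_F-\mathrm{id})\le\tfrac14.\tag{4}$$

(b) The current takes values in a known nonempty bounded open set $\mathcal C$. For each $c\in\mathcal C$, we have $|V^H-c^H|\ge W_-$, and $\mathcal M$ contains the closed ball of radius $2\kappa$ about $\dot p_d-c$.

**Remark 1 (Examples).** For constant $\dot p_d$, let $u$ be the commanded horizontal and vertical speeds. Take $\psi^m=\arg m^H$ and $u^m=(|m^H|,m^z)$, with $m^H$ bounded away from zero. Then (4) says only that the steady speed calibration is correct to within $\kappa$ in value and 25% in slope. It does not restrict the transients, which may be non-minimum-phase.

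For a helix with $\dot p_d^H=Ue^{i\Omega t}$, consider the non-minimum-phase model $F_0(b_t)=(u_1(t)-i\,d\,r(t),\,u_2(t))$, with $0<d|\Omega|<U$. Its inverse is
$$d\,\dot\psi=-\operatorname{Im}(e^{-i\psi}m^H),\qquad u_1=\operatorname{Re}(e^{-i\psi}m^H),\qquad u_2=m^z.$$
At $m=\dot p_d$ there is a solution $\psi=\Omega t+\alpha$, with $\alpha=\arcsin(d\Omega/U)$. Its Floquet multiplier is $\exp(PU\cos\alpha/d)>1$. The implicit function theorem therefore gives a feedforward near $\dot p_d$ with $S_{F_0}=\mathrm{id}$. Assumption 3 holds for a small ball $\mathcal F$ about $F_0$ and for weak currents with $c^H$ bounded away from zero.

### 2.3 Control and estimation problem

A *scenario* consists of a response, a current and measurement errors allowed by Assumptions 2 and 3, with the vehicle initially on the reference. Precisely, for $t\le0$ the current is constant, $p=p_d$, and the feedforward is applied with a known $m_{-1}\in\mathcal M$ satisfying
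$$S_F(m_{-1})+c(0)=\dot p_d.$$
Such an $m_{-1}$ exists for every $F$ and $c(0)$, by (4) and the contraction principle.

A *design* is a deterministic causal controller together with a deterministic causal estimate $\hat c(t)$ of $c^H(t)$. It is *$\varepsilon$-admissible* if, in every scenario, the closed loop has a unique solution and $|\tilde p(t)|\le\varepsilon$ for all $t$.

**Problem 1.** Determine
$$\mathcal E=\inf_{\varepsilon\text{-admissible designs}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}\frac{|\hat c(t)-c^H(t)|}{W(t)}.\tag{5}$$

Only $c^H$ is considered because a constant vertical velocity can be moved from $c$ to $F$ without changing (2). On helices and figure-eights, $V^H=0$. There $\mathcal E$ is the relative error of the horizontal current estimate, the type of ratio that enters the break-even law of [2].

## 3. Main Results

### 3.1 Exact excitation condition

For a motion $(\psi,b)$ and a set $I$ of observation times, define
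$$J=\sup_{s,t\in I}\frac{|e^{i\psi(t)}-e^{i\psi(s)}|}{\|b_t-b_s\|}\in[0,\infty],\tag{6}$$
with $0/0=0$. The index is large when nearly the same body history occurs at different headings.

**Theorem 1 (Minimax error on a given manoeuvre).** *Let the current be an arbitrary constant, and let the data be $\psi$, $b$ and the exact ground velocity on $I$. Suppose it is known only that $\operatorname{Lip}(F-F_0)\le L_0$, for a given response $F_0$ and some $L_0>0$. Then the infimum over all estimators of the worst-case error in $c^H$ is*
$$L_0/J.$$
*In particular, the data determine $c^H$ throughout this class if and only if $J=\infty$.*

*Proof.* The signal $y(t)=e^{-i\psi(t)}\dot p^H(t)-F_0^H(b_t)$ is known on $I$. By (2), it equals $(F-F_0)^H(b_t)+e^{-i\psi(t)}c^H$. For two times with different headings, take
$$\hat c=\frac{y(t)-y(s)}{e^{-i\psi(t)}-e^{-i\psi(s)}}.$$
Its error is at most $L_0\|b_t-b_s\|/|e^{i\psi(t)}-e^{i\psi(s)}|$. The infimum over pairs is $L_0/J$.

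Conversely, let $J<\infty$ and let $\delta\in\mathbb C$ satisfy $|\delta|J\le L_0$. The map $b_t\mapsto\delta e^{-i\psi(t)}$, $t\in I$, is well defined and $L_0$-Lipschitz. By the Kirszbraun–Valentine theorem [15], a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. Extend this map and project its values onto the disc of radius $|\delta|$, obtaining a response $\Phi$. The pairs $(F_0\mp\Phi,\ c_0\pm\delta)$ give identical data. Every estimator therefore errs by at least $|\delta|$ on one of them. ∎

### 3.2 Indistinguishable vehicles in a tracking tube

The recent average velocity through the water, expressed in the present heading frame, depends only on the body history. A multiple of it can therefore be subtracted from the response. Under tight tracking the same average is almost constant in the navigation frame, so it can be added back as a current.

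**Theorem 2 (Indistinguishable vehicles).** *Under Assumption 1, let a response $F_0$ and a constant current $c_0$ produce a motion $(\psi,b,p)$ with $|\tilde p|\le\varepsilon$ on $\mathbb R$, where $\varepsilon>0$. For $a,\sigma\ge0$ and $N_0\ge4$, put*
$$w=(V-c_0)^H,\qquad\eta=\frac{\sigma+aN_0^2/16}{\varepsilon}.$$
*There are responses $F_\pm$, $a$-Lipschitz currents $c_\pm$, and corresponding solutions $p_\pm$ of (2) with the same $(\psi,b)$, such that:*

(a) *$\sup|F_\pm-F_0|\le\eta\sup|F_0|$ and $\|F_\pm-F_0\|_*\le\eta\bigl(1+\frac1{2\lambda}\bigr)e^{\lambda(N_0+P)}\|F_0\|_*$;*

(b) *$|p_\pm-p|\le\sigma$ and $|\dot p_\pm-\dot p|\le\sigma$ at all times;*

(c) *$|c_\pm(t)-c_0\mp\eta w|\le aN_0/4$ at all times;*

(d) *if $p=p_d$ for $t\le0$, then $p_\pm=p$, $\dot p_\pm=\dot p$, and $c_\pm$ is constant for $t\le0$.*

*Consequently, any estimator given $(\psi,b,p,\dot p)$, causal or not, misses one of $c_\pm^H(t)$ by at least $\eta|w|-aN_0/4$ at each time $t$.*

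The proof is given in Appendix A, together with that of the following consequence.

**Corollary 1 (Exact tracking).** *Under Assumption 1, if $p\equiv p_d$ in a constant current with $W>0$, then $J<\infty$.*

**Remark 2 (The directional Gramian).** Condition (E2) of [2] asks that the Gramian of the pitch and yaw rates be positive definite. In a level steady turn it is singular. Yet the history is constant while the heading changes, so $J=\infty$. Conversely, Corollary 1 applies however large the Gramian is. This does not contradict [2], where the model is exact.

### 3.3 The trade-off law

**Theorem 3 (Tracking–estimation trade-off).** *Let Assumptions 1–3 hold, and fix $\varepsilon>0$. For $a,\sigma\ge0$ with $a+\sigma>0$, put*
$$N=\frac1\lambda\ln\frac1{a+\sigma},\qquad A=\frac{aN^2}{16}.$$
*As $a+\sigma\to0$, uniformly in the ratio of $a$ to $\sigma$,*
$$(1-o(1))(\sigma+A)\ \le\ \varepsilon\,\mathcal E\ \le\ (1+o(1))\bigl(\sigma^{1/3}+A^{1/3}\bigr)^3.\tag{7}$$
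*The two sides are asymptotically equal if $\sigma/A\to0$ or $A/\sigma\to0$. In particular,*
$$\mathcal E\sim\frac{a\ln^2(1/a)}{16\lambda^2\varepsilon}\quad(\sigma=0),\qquad\qquad\mathcal E\sim\frac\sigma\varepsilon\quad(a=0).\tag{8}$$

The proof is given in Appendix A. Since $(\sigma^{1/3}+A^{1/3})^3\le4(\sigma+A)$, the order of $\mathcal E$ is determined in all cases. The leading terms do not depend on the nominal vehicle, the shape of the reference, or the size of $\mathcal F$.

## 4. Implementation Form

The design repeatedly bends the track into a shallow arc that just fits in the tube. It waits a time $N$ for the hydrodynamic memory to fade, and then reads the current from the rest of the arc.

Fix $\beta\in(0,16)$. Choose a smooth function $Y$, supported in $[\frac12,\frac52]$, with
$$\sup|Y|<1,\qquad Y''=-\beta\ \text{ on }[1,2].$$
The parabola $\beta/16-\beta(s-\frac32)^2/2$ has modulus at most $\beta/16$ on $[1,2]$, so cutting it off just outside that interval gives such a function. For a parameter $x>0$, set
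$$T=P\Bigl\lceil\frac{xN}{2P}\Bigr\rceil,\qquad\ell=P\Bigl\lceil\frac NP\Bigr\rceil+2T,\qquad\Lambda=3\ell,\qquad t_n=n\Lambda.$$

**Algorithm 1.** Start with $m_0=m_{-1}$ and $\hat W_0=W_+:=\sup_{c\in\mathcal C}|V^H-c^H|$. In cycle $n\ge0$, that is, on $[t_n,t_{n+1})$, proceed as follows.

1. **Steer.** Put
$$\varphi_n(t)=\frac{\varepsilon}{\hat W_n\ell}\,Y'\Bigl(\frac{t-t_n}{\ell}\Bigr),\qquad\chi_n(t)=\max\{1-(t-t_n),0\}.$$
Using the branch of $\psi^{m_n}$ nearest to $\psi^{m_{n-1}}$, command
$$(\psi,u)=(1-\chi_n)(\psi^{m_n},u^{m_n})+\chi_n(\psi^{m_{n-1}},u^{m_{n-1}})+(\varphi_n,0).\tag{9}$$

2. **Estimate.** Put $s_n=t_n+2\ell-2T$. Let $\Delta_1$ and $\Delta_2$ be the measured horizontal displacements over $[s_n,s_n+T]$ and $[s_n+T,s_n+2T]$. Compute
$$\omega_n=-\frac{\beta\varepsilon}{\hat W_n\ell^2},\qquad\varrho=e^{i\omega_nT},\qquad\hat c_n=\frac{\Delta_2-\varrho\Delta_1}{T(1-\varrho)}.\tag{10}$$
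Report $\hat c_n$ during cycle $n+1$, and set $\hat W_{n+1}=|V^H-\hat c_n|$.

3. **Correct.** Let $\hat v_n$ be the periodic extension of the measured $\dot p-\dot p_d$ on $[t_{n+1}-P,t_{n+1})$. If $X$ consists of constants, use its value at $t_{n+1}-P$. Set
$$m_{n+1}=m_n-\hat v_n-\tilde p_{\rm meas}(t_{n+1})/\Lambda.\tag{11}$$

The estimator (10) uses three position fixes and no hydrodynamic coefficient.

## 5. Discussion

### 5.1 Numerical illustration

Consider a straight run with values comparable to those in [2]: $W=1.5$ m/s, $\varepsilon=0.3$ m and $a=0.005$ m/s². Let the sensors be perfect.

Theorem 2 with $N_0=8$ s gives $\eta=1/15$. The steady horizontal speeds of the two vehicles differ from the nominal speed by $\pm6.7\%$, and their measurements are identical. If both vehicles belong to the uncertainty class, no observer can guarantee an error below $0.09$ m/s.

### 5.2 Synthesis of findings and scope

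*(i) The trade-off is caused by model uncertainty.* If $F$ is known, the position data give $\int c$ up to the measurement error. A backward difference over a time $T$ then has error at most $2\sigma/T+aT/2$. The infimum over $T$ is $2\sqrt{a\sigma}\le4(\sigma+A)/N$. This is independent of $\varepsilon$ and negligible compared with (7).

*(ii) Good tracking does not validate a current estimate.* With $Y=0$ and the estimation step omitted, Algorithm 1 tracks to within $O(N^{-1/2})$, by (A.5). It compensates the combined effect of current and model error without separating them. Separating them requires leaving the reference.

*(iii) The law has a definite scope.* Errors are bounded and adversarial, and all data come from inside the tube. An earlier calibration run outside the tube is additional information. The asymptotics require $N$ to be large compared with $P$, whereas Theorem 2 has no such restriction. The upper bound treats the turn rate as a command.

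## 6. Conclusion

With uncertain fading-memory hydrodynamics and exact data, a constant horizontal current is identifiable precisely when the index (6) is infinite. On references of periodic velocity with nonzero headway, and under Assumption 3, the optimal estimation error is of order $(\sigma+A)/\varepsilon$ for small drift and noise. Shallow steady turns attain the best constant when either effect dominates.

The exact constant when $\sigma$ and $A$ are comparable remains open, as does attainability with unknown inner-loop yaw dynamics.

## Appendix A. Deferred proofs

### Proof of Theorem 2 and Corollary 1

*Step 1: the kernel.* Let $k_0$ be the symmetric triangular probability density on $[0,N_0]$. In the sense of distributions,
$$k_0''=\frac4{N_0^2}\bigl(\delta_0-2\delta_{N_0/2}+\delta_{N_0}\bigr).$$
Let $k$ be the convolution of $k_0$ with the uniform density on $[0,P]$. Then $k$ is a probability density on $[0,N_1]$, where $N_1=N_0+P$, and
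$$\sup k\le\frac2{N_0},\qquad\|k'\|_{L^1}\le\frac4{N_0},\qquad\|k''\|_{L^1}\le\frac{16}{N_0^2},\qquad k*\dot p_d=V.$$
Hence $\xi=k*\tilde p^H$ satisfies
$$|\xi|\le\varepsilon,\qquad|\dot\xi|\le4\varepsilon/N_0,\qquad|\ddot\xi|\le16\varepsilon/N_0^2.\tag{A.1}$$

*Step 2: the model perturbation.* For a history $h$ with turn-rate component $h^r$, define
$$G(h)=\int_0^{N_1}k(s)\exp\Bigl(-i\int_0^sh^r\Bigr)F_0^H\bigl(h(s+\cdot)\bigr)\,ds.$$
Clearly $\sup|G|\le\sup|F_0|$. For a difference $h$ of two histories, (1) and Cauchy–Schwarz give
$$\int_0^{N_1}|h|\le\frac{e^{\lambda N_1}}{2\lambda}\|h\|,\qquad\|h(s+\cdot)\|\le|h(s)|+e^{\lambda s}\|h\|.$$
Therefore
$$\operatorname{Lip}G\le e^{\lambda N_1}\Bigl[\frac{\sup|F_0|}{2\lambda}+\Bigl(1+\frac{\sup k}{2\lambda}\Bigr)\operatorname{Lip}F_0\Bigr],$$
and so $\|G\|_*\le(1+\frac1{2\lambda})e^{\lambda N_1}\|F_0\|_*$.

Along the motion, $\int_0^sb_t^r=\psi(t)-\psi(t-s)$. By (2),
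$$e^{i\psi(t)}G(b_t)=\bigl(k*(\dot p-c_0)^H\bigr)(t)=w+\dot\xi(t).\tag{A.2}$$
If $p\equiv p_d$ and $w\ne0$, this reads $e^{-i\psi(t)}=G(b_t)/w$. Thus $J\le\operatorname{Lip}G/|w|$, which proves Corollary 1.

*Step 3: the two vehicles.* Put $\eta_1=\sigma/\varepsilon$ and $\eta_2=aN_0^2/(16\varepsilon)$, so that $\eta=\eta_1+\eta_2$. Define
$$F_\pm=F_0\mp\eta G,\qquad c_\pm=c_0\pm(\eta w+\eta_2\dot\xi),\qquad p_\pm=p\mp\eta_1\xi.$$
By (A.2),
$$R_\psi F_\pm(b_t)+c_\pm=\dot p\mp\eta(w+\dot\xi)\pm(\eta w+\eta_2\dot\xi)=\dot p\mp\eta_1\dot\xi.$$
So $p_\pm$ solves (2). Step 2 gives (a). The bounds (A.1) give $|\dot c_\pm|\le a$, (b) and (c). If $\tilde p=0$ for $t\le0$, then $\xi=\dot\xi=0$ there, which gives (d). Finally, (c) implies $|c_+^H-c_-^H|\ge2(\eta|w|-aN_0/4)$. ∎

### Proof of Theorem 3 (lower bound)

Fix $F_0\in\mathcal F$ and $c_0\in\mathcal C$. Run any $\varepsilon$-admissible design on this vehicle, with constant current $c_0$ and no measurement error. Apply Theorem 2 to the resulting motion with
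$$N_0=N-P-3\lambda^{-1}\ln N.$$
For large $N$,
$$\eta\,e^{\lambda(N_0+P)}=\frac{\sigma+aN_0^2/16}{\varepsilon(a+\sigma)N^3}\le\frac1{\varepsilon N}.$$
By (a) and (c), $F_\pm\to F_0$ in $\|\cdot\|_*$ and $c_\pm\to c_0$ uniformly, at rates independent of the design. Since $\mathcal F$ and $\mathcal C$ are open, both pairs are eventually allowed by Assumption 3. By (d), they satisfy the initial condition with the same $m_{-1}$.

Give them the measurement errors $p-p_\pm$ and $\dot p-\dot p_\pm$, which (b) permits. The design then receives the same data in both scenarios as in the original run. It issues the same commands and the same estimates.

In at least one of the two scenarios, the upper limit in (5) is therefore at least
$$\frac{\eta|w|-aN_0/4}{|w|+o(1)}.$$
Since $N_0/N\to1$ and $aN_0/4\le4A/N$, this is $(1-o(1))(\sigma+A)/\varepsilon$. ∎

### Proof of Theorem 3 (upper bound)

Fix $\beta<16$ and $K\ge1$, and run Algorithm 1 with $x\in[1/K,K]$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $n$, in $x$ and in the scenario. We take $N$ large. Both $\ell$ and $T$ are comparable to $N$, so $a+\sigma=e^{-\lambda N}$ is smaller than any fixed power of $1/\ell$.

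Write $S=S_F$ and $E=\ell^{-1/2}$, and put
$$v_n=S(m_n)+c(t_n)-\dot p_d\in X.$$
We prove by induction that $m_n\in\mathcal M$ and
$$\begin{gathered}\Lambda|m_n-m_{n-1}|_\infty\le4E,\qquad|\tilde p(t_n)|\le E,\qquad|\tilde p(t_n)+\Lambda v_n|_\infty\le\tfrac78E,\\ W(t_n)-1/\ell\le\hat W_n\le W_++1.\end{gathered}\tag{A.3}$$
These hold for $n=0$, because $m_0=m_{-1}$, $v_0=0$ and $\tilde p(0)=0$. Assume them up to $n$. They imply $\Lambda|v_n|_\infty\le2E$ and $\hat W_n\ge W_-/2$.

*Step 1: the vehicle stays in the tube.* We have $\varphi_n=O(\ell^{-1})$, $\dot\varphi_n=O(\ell^{-2})$ and $m_n-m_{n-1}=O(\ell^{-3/2})$. Apply (9) in cycles $n-1$ and $n$, using the initial condition if $n=0$. Since the feedforward is Lipschitz,
$$b-b^{m_n}=O(\ell^{-3/2})\ \text{ on }[t_{n-1},t_{n+1}),\qquad b-b^{m_n}=O(\ell^{-2})\ \text{ on }(t_n+1,t_{n+1}).$$
In particular, $b$ takes values in $\mathcal B$. By (3) and (9), during cycle $n$ both $F(b_t)-F(b_t^{m_n})$ and $\psi-\psi^{m_n}-\varphi_n$ are
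$$O\bigl(\ell^{-2}+\ell^{-3/2}e^{-\lambda(t-t_n)}\bigr).$$
Substitute this into (2). Use $e^{i\varphi_n}=1+i\varphi_n+O(\ell^{-2})$, $\varphi_nv_n=O(\ell^{-5/2})$ and $|c(t)-c(t_n)|\le a\Lambda$. The result is
$$\dot{\tilde p}=v_n+i\varphi_n\bigl(\dot p_d-c(t_n)\bigr)^H+O\bigl(\ell^{-2}+\ell^{-3/2}e^{-\lambda(t-t_n)}\bigr).\tag{A.4}$$
The function $\dot p_d-V$ has a bounded primitive. Integration by parts therefore gives $\int_{t_n}^t\varphi_n(\dot p_d-V)=O(1/\ell)$. Integrating (A.4),
$$\tilde p(t)=\tilde p(t_n)+\int_{t_n}^tv_n+i\varepsilon\,\frac{(V-c(t_n))^H}{\hat W_n}\,Y\Bigl(\frac{t-t_n}\ell\Bigr)+O(1/\ell).\tag{A.5}$$
Hence $|\tilde p(t)|\le3E+\varepsilon\sup|Y|+O(1/\ell)<\varepsilon$ throughout the cycle.

At $t=t_{n+1}$ the term containing $Y$ vanishes, and the first two terms equal the cycle average of $\tilde p(t_n)+\Lambda v_n$. Thus
$$|\tilde p(t_{n+1})|\le\tfrac78E+O(1/\ell)\le E.$$

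*Step 2: the correction.* On the last period of the cycle, $\varphi_n=0$. So (A.4) gives $\hat v_n=v_n+O(\ell^{-2})$ in $X$. By (11),
$$\Lambda(m_{n+1}-m_n)=-\Lambda v_n-\tilde p(t_{n+1})+O(1/\ell).\tag{A.6}$$
The right side has norm at most $3E+O(1/\ell)\le4E$.

By (4), $m_n$ lies within $\kappa+|v_n|_\infty$ of $\dot p_d-c(t_n)$. Hence $m_{n+1}$ lies within $2\kappa$ of that function and belongs to $\mathcal M$. The Lipschitz bound in (4) now gives
$$\bigl|v_{n+1}-v_n-(m_{n+1}-m_n)\bigr|_\infty\le\tfrac14|m_{n+1}-m_n|_\infty+a\Lambda.$$
Multiplying by $\Lambda$ and using (A.6),
$$|\tilde p(t_{n+1})+\Lambda v_{n+1}|_\infty\le\tfrac34E+O(1/\ell)\le\tfrac78E.$$

*Step 3: the estimate.* On $[t_n+\ell,t_n+2\ell]$ we have $\dot\varphi_n=\omega_n$. There $b$ coincides with the $P$-periodic signal $b^*=b^{m_n}+(\omega_n,0)$. Also $s_n-(t_n+\ell)\ge N$. So for $t\in[s_n,s_n+2T]$, inequality (3) gives
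$$F(b_t)-F(b^*_t)=O\bigl(\ell^{-3/2}e^{-\lambda N}+e^{-\lambda\Lambda}\bigr)=O\bigl(\ell^{-3/2}(a+\sigma)\bigr).$$
Put $y(t)=e^{i\psi(t)}F^H(b_t^*)$. Because $T$ is a multiple of $P$, we have $y(t+T)=\varrho\,y(t)$ for $t\in[s_n,s_n+T]$. The unknown function $y$ therefore cancels from the numerator in (10):
$$\Delta_2-\varrho\Delta_1=(1-\varrho)\int_{s_n}^{s_n+T}c^H\,dt+\int_{s_n}^{s_n+T}\bigl[c^H(t+T)-c^H(t)\bigr]dt+\mathcal R.$$
The remainder collects the position errors and the residual memory, and satisfies
$$|\mathcal R|\le4\sigma+O\bigl(\ell^{-1/2}(a+\sigma)\bigr).$$

The second integral has modulus at most $aT^2$. Since $\omega_nT=O(1/\ell)$, we have $|1-\varrho|=(1+o(1))|\omega_n|T$. Over two cycles the current changes by at most $2a\Lambda$, which is $O(1/\ell)$ times $a/|\omega_n|$. Thus, for $t\in[t_n,t_{n+2}]$,
$$|\hat c_n-c^H(t)|\le(1+o(1))\,\frac{\hat W_n\ell^2}{\beta\varepsilon}\Bigl(a+\frac{4\sigma}{T^2}\Bigr).\tag{A.7}$$
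The right side is $O(\ell^2(a+\sigma))$, hence at most $1/\ell$. It follows that $|\hat W_{n+1}-W(t_{n+1})|\le1/\ell$. This completes the induction and shows that the design is $\varepsilon$-admissible.

*Step 4: choice of parameters.* For $n\ge1$, we have $\hat W_n=(1+o(1))W(t)$ on $[t_n,t_{n+2}]$. Moreover $T\sim xN/2$ and $\ell\sim(1+x)N$. So (A.7) gives, for all $t\ge t_2$,
$$\varepsilon\,\frac{|\hat c(t)-c^H(t)|}{W(t)}\le(1+o(1))\frac{16}\beta f(x),\qquad f(x)=(1+x)^2\Bigl(A+\frac\sigma{x^2}\Bigr).$$
Let $x_*=(\sigma/A)^{1/3}\in[0,\infty]$. There are three cases:

- If $x_*\in[1/K,K]$, then $f(x_*)=(\sigma^{1/3}+A^{1/3})^3$.
- If $x_*>K$, then $A\le\sigma/K^3$, so $f(K)\le(1+1/K)^3\sigma$.
- If $x_*<1/K$, then $\sigma\le A/K^3$, so $f(1/K)\le(1+1/K)^3A$.

Therefore
$$\limsup_{a+\sigma\to0}\frac{\varepsilon\mathcal E}{(\sigma^{1/3}+A^{1/3})^3}\le\frac{16}\beta\Bigl(1+\frac1K\Bigr)^3.$$
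Letting $\beta\uparrow16$ and $K\to\infty$ proves the upper bound. ∎

## Appendix B. Additional technical remarks

The vehicles used for Theorem 3 have a long memory. The obstruction also occurs in finite-dimensional models.

**Remark 3 (Four additional states).** Let $\dot p_d$ be constant and $\sigma=0$. In the proof of Theorem 2, take $k(s)=\mu^2se^{-\mu s}$ on $[0,\infty)$, with $\mu>\lambda$. Then $G(b_t)=\zeta_2(t)$, where $\zeta_1,\zeta_2$ are the bounded complex solutions of
$$\dot\zeta_1=-(\mu+ir)\zeta_1+\mu F_0^H(b_t),\qquad\dot\zeta_2=-(\mu+ir)\zeta_2+\mu\zeta_1.$$
Here $\|k'\|_{L^1}=2\mu/e$, and the measure $k''$ has total variation $2(1+e^{-2})\mu^2<2.3\mu^2$. Take $\eta=\eta_2=a/(2.3\mu^2\varepsilon)$. Step 3 gives two vehicles with identical data whose $a$-Lipschitz currents differ by at least $2\eta(|w|-\mu\varepsilon)$. Thus four unmodelled real states already produce the factor $1/\varepsilon$.

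**Remark 4 (No additional states).** Consider a model $\dot{\mathsf x}=f(\mathsf x)+B\tau$ with $f\in C^{1,1}$, where $\mathsf x$ consists of the relative velocity, the angular rates and the pitch. Suppose that, in a constant current $c$, the state $\mathsf x$ and attitude $R$ are $P$-periodic. Suppose also that $t\mapsto\mathsf x(t)$ is bi-Lipschitz on $\mathbb R/P\mathbb Z$.

For small $\delta\in\mathbb R^3$, the curve $\mathsf x_\delta=\mathsf x-(R^\top\delta,0)$ is again bi-Lipschitz, and
$$\dot{\mathsf x}_\delta-f(\mathsf x_\delta)-B\tau=f(\mathsf x)-f(\mathsf x_\delta)+(\omega\times R^\top\delta,0).$$
The right side is $O(|\delta|)$ in supremum and Lipschitz norm as a function of $t$, hence also as a function of $\mathsf x_\delta$. Its component in the kinematic pitch equation is zero. Extending it by [15] and adding it to $f$ gives a model of the same order, within $O(|\delta|)$ of $f$. In the current $c+\delta$, this model has the same position and attitude under the same inputs.
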